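# The relative-entropy minimum change principle for quantum measurements via a single inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum change principle selects a reverse process by making it as close as possible to a given forward process. Liu and Wilde recently solved this problem for a preparation reversed by a measurement, with change quantified by quantum relative entropy. We give a short, self-contained proof of their theorem in full: the dual formula, strict convexity of the dual objective, existence and uniqueness of both optimizers, and the form of the optimal measurement. The proof consists of four substitutions into Klein's inequality, which we derive from $e^s\ge 1+s$. It uses no minimax, separation, or Lagrange multiplier theorem, and it differentiates no function of a matrix.

## I. Introduction

### A. Background

Bayes' rule can be characterized as the update that accommodates new evidence while changing a joint distribution as little as possible. Bai, Buscemi, and Scarani [1] extended this principle to quantum channels using fidelity, and Afham and Tomamichel [2] later shortened their proof. Liu and Wilde [3] treated quantum relative entropy, for a preparation reversed by a measurement. Their main theorem expresses the optimal measurement through one Hermitian operator $A^\star$. Its special cases include the pretty good measurement and the Fermi–Dirac and softmin thermal measurements.

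The underlying problem is to minimize relative entropy under a linear constraint, which Zorzi, Ticozzi, and Ferrante [4] studied in general. The operator $A^\star$ also appears in quantum optimal transport. Up to sign, it is an instance of the $(H,\varepsilon)$-transform of Feliciangeli, Gerolin, and Portinale [5], generalized by Caputo, Gerolin, Monina, and Portinale [6] (see also [7]). Besides [3], the works [4–6] are the closest to this paper. We take from them the plan of solving the dual problem first and then reading off the primal optimizer.

### B. Summary of contributions

Our contribution is a simpler proof of [3, Theorem 1], restated below as Theorem 1. The original proof uses Klein's inequality to solve an inner minimization. It also needs a minimax exchange, a matrix gradient, and an analysis of a Hessian superoperator. We show that Klein's inequality makes all three unnecessary.

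The inequality supplies affine lower bounds on the dual objective and says exactly where each is tight (Lemma 2). Every assertion of the theorem follows by choosing a suitable bound. The only background facts needed are the spectral theorem, continuity of the matrix exponential, and the extreme value theorem.

### C. Paper organization

Section II sets up the problem and states the theorem. Section III states the key inequality and compares the argument with earlier ones, and Section IV concludes. Appendices A and B contain the complete proof.

## II. Minimum change principle for quantum measurements

### A. Forward and reverse processes

Let $\mathcal X$ be an alphabet of finite size $r$, and let $\mathrm{Herm}$ be the space of $d\times d$ Hermitian matrices. The forward process prepares a $d$-dimensional state $\rho_x$ with probability $p(x)$. It is represented by

$$
Q_{\mathrm{fwd}}:=\sum_{x\in\mathcal X}\sigma_x\otimes|x\rangle\langle x|,\qquad \sigma_x:=p(x)\rho_x. \tag{1}
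$$

A reverse process is a positive operator-valued measure (POVM) $M=(M_x)_{x\in\mathcal X}$, meaning that $M_x\ge0$ and $\sum_xM_x=I$. Given a reference state $\tau$, it is represented by

$$
Q_{\mathrm{rev}}(M):=\sum_{x\in\mathcal X}\tau^{1/2}M_x\tau^{1/2}\otimes|x\rangle\langle x|. \tag{2}
$$

### B. Characterization of the optimal measurement

For $\xi\ge0$ and $\omega>0$, not necessarily normalized, the relative entropy is $D(\xi\|\omega):=\operatorname{Tr}[\xi\ln\xi-\xi\ln\omega]$, with $0\ln0:=0$. When every $\sigma_x$ is positive definite, define for $A\in\mathrm{Herm}$

$$
E_x(A):=e^{\ln\sigma_x-A},\qquad F(A):=\operatorname{Tr}[A\tau]+\sum_{x\in\mathcal X}\operatorname{Tr}[E_x(A)]. \tag{3}
$$

**Theorem 1** (Liu and Wilde [3]). *Suppose that $\tau$ is a positive definite state and that $\sigma_x>0$ for all $x\in\mathcal X$. Then, with minima taken over all POVMs,*

$$
\min_M D(Q_{\mathrm{rev}}(M)\|Q_{\mathrm{fwd}})
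=\min_M\sum_{x\in\mathcal X}D(\tau^{1/2}M_x\tau^{1/2}\|\sigma_x)
=1-\inf_{A\in\mathrm{Herm}}F(A). \tag{4}
$$

*The function $F$ is strictly convex and has exactly one minimizer $A^\star$, which satisfies*

$$
\sum_{x\in\mathcal X}e^{\ln\sigma_x-A^\star}=\tau. \tag{5}
$$

*Exactly one POVM is optimal, namely*

$$
M_x^\star=\tau^{-1/2}\,e^{\ln\sigma_x-A^\star}\,\tau^{-1/2}. \tag{6}
$$

*Proof.* Given in Appendix B, using Lemma 2 below. ∎

## III. Reduction to a single inequality

### A. Affine lower bounds on the dual objective

For a tuple $N=(N_x)_{x\in\mathcal X}$ of positive semidefinite matrices, with no constraint on its sum, define

$$
L(N,A):=\operatorname{Tr}\Big[A\Big(\tau-\sum_{x}N_x\Big)\Big]+\sum_{x}\big(\operatorname{Tr}[N_x]-D(N_x\|\sigma_x)\big). \tag{7}
$$

This function is affine in $A$. Write $E(A)$ for the tuple $(E_x(A))_{x\in\mathcal X}$.

**Lemma 2.** *For every such tuple $N$ and every $A\in\mathrm{Herm}$,*

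$$
F(A)\ge L(N,A), \tag{8}
$$

*with equality if and only if $N=E(A)$.*

*Proof.* Given in Appendix A. ∎

Lemma 2 is Klein's inequality [8] summed over $x$, and its proof is the standard one (cf. [9, Theorem 2.11]). An equivalent statement is used in [3, Appendix B].

### B. Comparison with earlier proofs

The table lists the four substitutions into (8) and the tools they replace. Here $\lambda$ is the smallest eigenvalue of $\tau$, $\lVert A\rVert_2:=\sqrt{\operatorname{Tr}[A^2]}$, and

$$
R(A):=\tau-\sum_{x}E_x(A). \tag{9}
$$

| Assertion | Earlier tool | Substitution used here |
|---|---|---|
| $F$ is strictly convex | Hessian of the trace exponential, through an integral formula [3, 4] | $N=E(tA+(1-t)B)$ |
| $F$ has a minimizer | Slater's theorem [3], or a separate spectral estimate [5, 6] | $N_x=(\tau-\lambda A/\lVert A\rVert_2)/r$ |
| Equation (5) | First variation of the trace exponential [3–5] | $N=E(A^\star-tR(A^\star))$ |
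| Equations (4) and (6) | Minimax exchange [3], or first variation of the entropy [4] | $N_x=\tau^{1/2}M_x\tau^{1/2}$ |

The direct arguments of [4–6] already avoid a minimax theorem, and the last row is the usual weak-duality check. The saving over those arguments is in the first three rows, where no tool is now needed beyond the inequality used in the last.

One can also start from the primal problem, as in [7]. That route uses the singularity of the entropy's derivative to exclude minimizers on the boundary of the positive cone, and then introduces a Lagrange multiplier. Lemma 2 holds for singular $N_x$, so no boundary analysis arises here.

The individual devices are classical. The first two substitutions adapt the standard arguments that strict supporting hyperplanes give strict convexity, and that a function bounded above near the origin has a coercive convex conjugate [10]. The third is Minty's trick from the theory of monotone operators [11].

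## IV. Conclusion

We have derived the whole of the Liu–Wilde theorem from Klein's inequality and its equality condition. Noncommutativity is dealt with once, in the double sum (A2). The rest of the proof concerns affine functions on a Euclidean space.

Like the original theorem, our argument assumes that every $\sigma_x$ is positive definite. For singular ensembles, it can happen that no POVM has finite objective value. It would be useful to have an equally short treatment of that case under suitable support conditions.

## Appendix A: Proof of Lemma 2

Set $K_x:=\ln\sigma_x-A$. By (3) and (7),

$$
F(A)-L(N,A)=\sum_x\operatorname{Tr}\big[e^{K_x}-N_x-N_xK_x+N_x\ln N_x\big]. \tag{A1}
$$

Fix $x$, and diagonalize $N_x=\sum_in_i|u_i\rangle\langle u_i|$ and $K_x=\sum_jk_j|v_j\rangle\langle v_j|$ in orthonormal bases. The numbers $|\langle u_i|v_j\rangle|^2$ sum to one over either index, so the $x$th term of (A1) equals

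$$
\sum_{i,j}|\langle u_i|v_j\rangle|^2\,\big(e^{k_j}-n_i-n_ik_j+n_i\ln n_i\big). \tag{A2}
$$

If $n_i=0$, the factor in parentheses is $e^{k_j}>0$. Otherwise it is $n_i(e^s-1-s)$ with $s=k_j-\ln n_i$. It is therefore nonnegative, and zero exactly when $n_i=e^{k_j}$.

Hence (A2) is nonnegative, and it vanishes if and only if

$$
0=(n_i-e^{k_j})\langle u_i|v_j\rangle=\langle u_i|(N_x-e^{K_x})|v_j\rangle\qquad\text{for all }i,j.
$$

This says precisely that $N_x=e^{K_x}=E_x(A)$. ∎

## Appendix B: Proof of Theorem 1

**1. Strict convexity.** Let $A\ne B$, let $t\in(0,1)$, and set $C:=tA+(1-t)B$. The map $E$ is injective, because $A=\ln\sigma_x-\ln E_x(A)$. So $N:=E(C)$ differs from both $E(A)$ and $E(B)$, and Lemma 2 gives

$$
F(C)=L(N,C)=tL(N,A)+(1-t)L(N,B)<tF(A)+(1-t)F(B).
$$

**2. Existence and uniqueness of $A^\star$.** Let $\lambda\in(0,1]$ be the smallest eigenvalue of $\tau$. For $A\ne0$, take

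$$
N_x:=\frac1r\Big(\tau-\lambda\frac{A}{\lVert A\rVert_2}\Big)\qquad\text{for all }x.
$$

Since $-I\le A/\lVert A\rVert_2\le I$, we have $0\le N_x\le2I$. The first term of (7) equals $\lambda\lVert A\rVert_2$. The remaining sum in (7) is bounded independently of $A$, because $n\ln n$ is bounded on $[0,2]$ and its other terms are linear in $N$. Lemma 2 thus gives a constant $c$ such that

$$
F(A)\ge\lambda\lVert A\rVert_2-c\qquad\text{for all }A\ne0.
$$

As $F$ is continuous, the nonempty set $\{A:F(A)\le F(0)\}$ is compact, and so $F$ has a minimizer $A^\star$. It is unique by Step 1.

**3. Equation (5).** With $R$ as in (9), we must show that $R(A^\star)=0$. For $t>0$, set $B_t:=A^\star-tR(A^\star)$ and $N:=E(B_t)$. Minimality of $A^\star$ and Lemma 2 give

$$
0\ge F(A^\star)-F(B_t)\ge L(N,A^\star)-L(N,B_t)=t\operatorname{Tr}[R(A^\star)R(B_t)].
$$

Divide by $t$ and let $t\downarrow0$. Continuity of $R$ yields $\operatorname{Tr}[R(A^\star)^2]\le0$, so the Hermitian matrix $R(A^\star)$ is zero. In particular, the positive operators $M_x^\star$ in (6) sum to $I$ and form a POVM.

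**4. Duality and the optimal measurement.** Let $M$ be any POVM, and take $N_x:=\tau^{1/2}M_x\tau^{1/2}$. Then

$$
D(Q_{\mathrm{rev}}(M)\|Q_{\mathrm{fwd}})=\sum_xD(N_x\|\sigma_x)=1-L(N,A^\star)\ge1-F(A^\star).
$$

The first equality holds because (1) and (2) are block diagonal. The second holds because $\sum_xN_x=\tau$ and $\operatorname{Tr}[\tau]=1$. The inequality is Lemma 2, and it is tight if and only if $N=E(A^\star)$, that is, if and only if $M=M^\star$.

By Step 3, $M^\star$ is a POVM. It is therefore the unique optimal POVM, and the minimum value is $1-F(A^\star)=1-\inf_AF(A)$. This proves (4) and (6). ∎
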